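# Conjugate-Gradient Rates beyond Quadratics, with Application to Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

For every positive semidefinite matrix $H$, this paper determines, up to universal constants, how many gradients a deterministic method needs to minimize a convex function whose curvature is bounded by $H$. A single method attains this number without any knowledge of $H$. It benefits from eigenvalue decay on all such functions, as conjugate gradients (CG) do on quadratics. For instance, its error after $k$ gradients is $O(\operatorname{tr}(H)R^2/k^3)$, where $R$ bounds the distance to a minimizer.

We then turn the method into a continuation solver for the regression problem of Hadj-Selem et al. [10]. Up to logarithms, the solver reads the data as often as CG does for ridge regression, and spends as much on the structured penalty as one denoising problem requires.

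Section 1 presents the two problems. Section 2 gives the definitions and reviews existing solvers. Section 3 states and proves the results, and Section 4 covers arithmetic costs and limitations.

**Contents**

1. Introduction
2. Background: 2.1 Definitions; 2.2 State-of-the-art solvers
3. Proofs: 3.1 Optimal complexity (Theorem 1); 3.2 Complexity of the regression solver (Theorem 2)
4. Technical details and limitations

## 1. Introduction

The CONESTA solver [10] minimizes

$$
f(\beta)=l(X\beta)+\underbrace{\frac\lambda2\|\beta\|^2+\kappa\|\beta\|_1}_{\Omega(\beta)}+\underbrace{\sum_{g}\|A_g\beta\|}_{s(\beta)}. \tag{1.1}
$$

Here $X$ is a dense $N\times P$ matrix, typically with $N\ll P$, and $l:\mathbb R^N\to\mathbb R$ is convex with a 1-Lipschitz gradient. The penalty $s$ is, for example, total variation (TV) or an overlapping group lasso, with its weight included in the $A_g$. Unmarked norms are Euclidean or spectral. Stacking the $A_g$ gives $s(\beta)=\max_{\alpha\in\mathcal K}\langle\alpha,A\beta\rangle$, where $\mathcal K$ is a product of unit balls. Let $M=\max_{\alpha\in\mathcal K}\frac12\|\alpha\|^2$.

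The bound given in [10] is $O(1/\varepsilon)$ iterations, each of which multiplies by $X$. Two special cases are much cheaper. Ridge regression needs few CG iterations when the spectrum of $XX^\top$ decays. Denoising does not involve $X$, and its standard bound [4] is $O(T)$ products by $A$, where

$$
T=\|A\|\sqrt{M/(\lambda\varepsilon)}. \tag{1.2}
$$

One would like to solve (1.1) for the sum of these two costs.

The obstacle is that the analysis of CG relies on polynomials in a fixed Hessian. In the dual objective

$$
D(\sigma,\alpha)=l^*(\sigma)+\iota_{\mathcal K}(\alpha)+\Omega^*(-X^\top\sigma-A^\top\alpha),\qquad \Omega^*(p)=\frac1{2\lambda}\sum_j\big[|p_j|-\kappa\big]_+^2, \tag{1.3}
$$

the curvature of the last term in $\sigma$ changes with the active set. It is only *bounded* by the fixed matrix $XX^\top/\lambda$. We show that such a bound is enough, for any convex function. The governing quantity, for a positive semidefinite matrix $W$ with eigenvalues $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$, is

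$$
\nu(W)=\min\Big\{k\in\{1,2,\dots\}:\ \sum_i\log_+\frac{\lambda_i(W)}{k^2}\le k\Big\}, \tag{1.4}
$$

where $\log_+x=\log\max(1,x)$.

## 2. Background

### 2.1. Definitions

#### 2.1.1. Curvature majorant

Write $\|u\|_H^2=u^\top Hu$.

**Definition 1.** *For $H\succeq0$ and $R>0$, the class $\mathcal F(H,R)$ consists of the differentiable convex functions $F:\mathbb R^d\to\mathbb R$ that have a minimizer of norm at most $R$ and satisfy*

$$
F(v)\le F(u)+\langle\nabla F(u),v-u\rangle+\tfrac12\|v-u\|_H^2\quad\text{for all }u,v.
$$

A *query* returns $F(u)$ and $\nabla F(u)$. An *$\varepsilon$-solution* is a point $x$ with $F(x)-\min F\le\varepsilon$.

#### 2.1.2. Spectral estimates

The inequality in (1.4) holds for every $k\ge\nu(W)$. Discarding the eigenvalues below $k^2$, or using $\log_+x\le x^p/p$, gives

$$
\nu(W)\le1+\max\Big\{j\log_+\lambda_1(W),\sqrt{\lambda_{j+1}(W)}\Big\},\qquad \nu(W)\le1+\Big(\frac{\operatorname{tr}W^p}{p}\Big)^{\frac1{1+2p}} \tag{2.1}
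$$

for all $j\ge0$ and $p>0$. Eigenvalues beyond the dimension are taken to be zero.

Monotonicity of the determinant and $\log\det(I+Y)\le\operatorname{tr}Y$ give, for every $C\succeq I$,

$$
\log\det\Big(I+\sum_ta_ta_t^\top\Big)\le\log\det C+\sum_t\|a_t\|_{C^{-1}}^2. \tag{2.2}
$$

#### 2.1.3. Step oracle

Both theorems use the same algorithm through the following interface.

**Definition 2.** *Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. A step oracle with majorant $H$ and tolerance $\delta$ receives a point $v$ and a matrix $Q\succ0$. It returns one of two answers:*

- *a **step**: an affine function $m\le F$ with slope $g$, and a point $v^+$ with its value, such that $F(v^+)\le m(v)-\frac12\|g\|_{Q^{-1}}^2+\delta$;*
- *an **update**: a vector $b$ with $bb^\top\preceq2H$ and $\|b\|_{Q^{-1}}\ge1$.*

The definition is invariant under invertible affine changes of variables.

#### 2.1.4. FISTA

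Let $\psi$ be the sum of a closed convex function and a $\lambda$-strongly convex function with $\chi\lambda$-Lipschitz gradient. The strongly convex version of FISTA [3, Theorem 10.42] satisfies

$$
\psi(\beta^j)-\min\psi\le2(1-\chi^{-1/2})^j\big(\psi(\beta^0)-\min\psi\big). \tag{2.3}
$$

### 2.2. State-of-the-art solvers

#### 2.2.1. Accelerated and cutting-plane methods

Nesterov's method [19] needs $O(\sqrt{\lambda_1(H)R^2/\varepsilon})$ queries, and cutting-plane methods [18, 23] need about $d\log(1/\varepsilon)$. The isotropic case $H=LI$ is treated across all dimensions in [21]. These bounds depend only on the largest eigenvalue and the dimension.

#### 2.2.2. Conjugate gradients and quasi-Newton methods

On a quadratic, CG removes each outlying eigenvalue at the cost of one iteration [2]. The nonlinear variant in [13] reduces to CG on quadratics, but its guarantee on other functions is Nesterov's.

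Liu et al. [17] obtain near-optimal spectral rates for quadratics, with exponent $1/3$ under a trace bound. For other convex functions they assume a pointwise trace bound and a Lipschitz Hessian, and obtain $\tilde O(\varepsilon^{-3/7})$. Jiang and Mokhtari [12] also assume a Lipschitz Hessian, and obtain the error $O(\min\{k^{-2},\sqrt{d\log k}\,k^{-5/2}\})$. The function $\Omega^*$ in (1.3) has a discontinuous Hessian.

#### 2.2.3. Methods with a low-dimensional block

Gladin et al. [8] run a cutting-plane method on a small block of variables and an accelerated method on the others. Their bound for the large block is the product of the two iteration counts, which for (1.3) is about $NT$. Fomin and Gasnikov [6] avoid accurate inner solves in the saddle-point version. In both works the block is given in advance.

#### 2.2.4. Smoothing and sliding

Nesterov's smoothing [20] and CONESTA multiply by $X$ at every iteration. Accelerated gradient sliding [16] separates the two operators. It uses $O(T)$ products by $A$ and $\tilde O(1+\|X\|/\sqrt\lambda)$ products by $X$, so the second count depends on the largest singular value. For least squares one can first deflate $j$ singular directions, but every inner iteration then handles $j$ dense vectors, at a total cost of order $jTP$.

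#### 2.2.5. Ideas used in this paper

Our potential combines the logarithmic barrier with Vaidya's volumetric barrier [23], as in [11]. Mistake bounds involving log-determinants appear for the second-order perceptron [5]. Giving each unreliable constraint a private coordinate is a device from [7].

Placing the query between the best point and a center follows accelerated level methods [15]. Learning a matrix from failed steps follows [12, 14]. Recentered smoothing is the augmented Lagrangian construction [22]. The lower bounds use a resisting oracle [18], local smoothing [9] and a hazard-rate estimate [1].

## 3. Proofs

### 3.1. Proof of the optimal complexity (Theorem 1)

**Theorem 1 (Optimal complexity for every spectrum).** *Let $H\succeq0$, $R>0$, $\varepsilon>0$ and $k_*=\nu(R^2H/\varepsilon)$.*

(i) *A deterministic method that is given only $R$ and $\varepsilon$ stops after $O(k_*)$ queries on every $F\in\mathcal F(H,R)$, and returns an $\varepsilon$-solution. The implied constant is universal.*

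(ii) *Every deterministic method that returns an $\varepsilon$-solution on all of $\mathcal F(H,R)$ makes at least $\lfloor(k_*-1)/23\rfloor$ queries in the worst case, even if it knows $H$.*

(iii) *The common majorant cannot be replaced by a pointwise spectral bound. For every $n\le d$, each deterministic method making fewer than $n$ queries fails to return an $\varepsilon$-solution for some convex $F$ with Lipschitz gradient, a minimizer of norm at most $R$, and*

$$
\operatorname{tr}\nabla^2F\le500\,\varepsilon n^2\log(n+1)/R^2\quad\text{almost everywhere}.
$$

**Remark 1.** The condition $k_*\le k$ is equivalent to

$$
\varepsilon\ge\frac{R^2}{k^2}\,\max_{j\ge1}\ e^{-k/j}\big(\lambda_1(H)\cdots\lambda_j(H)\big)^{1/j}.
$$

This is Nesterov's rate, with the largest eigenvalue replaced by a discounted geometric mean. The first bound in (2.1) is the CG bound with a logarithmic charge for each outlier. By (ii), such a charge is unavoidable for non-quadratic functions.

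**Remark 2.** The second bound in (2.1) gives $O\big(1+(\operatorname{tr}(H)R^2/\varepsilon)^{1/3}\big)$ queries. An average of logistic losses with features of norm at most one has a majorant of trace at most $1/4$. If it has a minimizer of norm at most $R$, then $O(1+(R^2/\varepsilon)^{1/3})$ queries suffice, in any dimension and with no other access to the data.

#### 3.1.1. Proof of statement (i)

We use three lemmas. Lemma 1 constructs a cutting-plane rule whose bound is the *sum* of a squared norm and a log-determinant. Lemma 2 couples this rule with a step oracle. Lemma 3 builds the oracle from gradients.

**Lemma 1 (Centering rule).** *In a Euclidean space, there is a deterministic rule that starts at $\zeta_0=0$ and, on receiving a nonzero vector $a_t$, produces $\zeta_t\in\operatorname{span}(a_1,\dots,a_t)$, with the following property. If some $u$ satisfies $\langle a_t,\zeta_{t-1}-u\rangle\ge1$ for $t=1,\dots,n$, then*

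$$
n\le50\|u\|^2+1000\log\det\Big(I+\sum_{t\le n}a_ta_t^\top\Big). \tag{3.1}
$$

*Each $\zeta_t$ is computed by $O(1)$ preconditioned gradient steps.*

*Proof.* Define recursively

$$
\bar a_t=\frac{a_t}{10\|a_t\|_{B_{t-1}(\zeta_{t-1})^{-1}}},\qquad \rho_t(u)=1+\langle\bar a_t,\zeta_{t-1}-u\rangle,\qquad B_t(u)=I+\sum_{i\le t}\frac{\bar a_i\bar a_i^\top}{\rho_i(u)^2}.
$$

On the domain where $\rho_1,\dots,\rho_t$ are positive, let

$$
\Phi_t(u)=\tfrac12\|u\|^2-\sum_{i\le t}\log\rho_i(u)+10\log\det B_t(u).
$$

The rule maintains $\|\nabla\Phi_t(\zeta_t)\|_{B_t(\zeta_t)^{-1}}\le1/100$, which holds at $t=0$.

*Two estimates.* Fix $\zeta$ and $u$ in the domain. Put $B=B_t(\zeta)$, $\tau=\|u-\zeta\|_B$ and $x_i=\rho_i(u)/\rho_i(\zeta)-1$. Then $\tau^2=\|u-\zeta\|^2+\sum_ix_i^2$. Let

$$
E=\Phi_t(u)-\Phi_t(\zeta)-\langle\nabla\Phi_t(\zeta),u-\zeta\rangle.
$$

By the Cauchy–Binet formula, $\det B_t$ is a nonnegative combination of the log-convex functions $\prod_{i\in S}\rho_i^{-2}$. Hence $\log\det B_t$ is convex. Since $x-\log(1+x)\ge x^2/(2+2|x|)$ for $x>-1$, we get

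$$
E\ge\frac{\tau^2}{2(1+\tau)}. \tag{3.2}
$$

Concavity of $\log\det$ on positive definite matrices gives

$$
\log\det B_t(u)\le\log\det B+\sum_i\vartheta_i\big((1+x_i)^{-2}-1\big),\qquad \vartheta_i=\frac{\|\bar a_i\|_{B^{-1}}^2}{\rho_i(\zeta)^2}\in[0,1].
$$

For $x\ge-1/2$ we have $(1+x)^{-2}-1\le-2x+8x^2$ and $-\log(1+x)\le-x+x^2$. Therefore

$$
E\le81\tau^2\qquad\text{if }\tau\le1/2. \tag{3.3}
$$

*Each cut raises the potential.* Take $\zeta=\zeta_t$ and any $u$ in the domain of $\Phi_{t+1}$. We have $\rho_{t+1}(u)\le1+\tau/10$. By (3.2) and the rank-one determinant formula,

$$
\Phi_{t+1}(u)-\Phi_t(\zeta_t)\ge\Big[\frac{\tau^2}{2(1+\tau)}-0.11\tau\Big]+10\log\Big(1+\frac{\|\bar a_{t+1}\|^2_{B_t(u)^{-1}}}{\rho_{t+1}(u)^2}\Big).
$$

If $\tau\ge1/2$, the bracket is at least $0.028$. If $\tau\le1/2$, it is at least $\tau^2/3-0.11\tau\ge-0.01$. In that case $B_t(u)\preceq4B$ and $\rho_{t+1}(u)\le1.05$, so the last term is at least $10\log(1+1/441)>0.02$. In both cases,

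$$
\Phi_{t+1}(u)\ge\Phi_t(\zeta_t)+1/100. \tag{3.4}
$$

*Recentering.* Start from $\zeta_t$, where $\Phi_{t+1}(\zeta_t)=\Phi_t(\zeta_t)+10\log1.01\le\Phi_t(\zeta_t)+0.1$. While the gradient condition fails, move along $-B_{t+1}^{-1}\nabla\Phi_{t+1}$ by the local distance $\tau_0=1/16200$. This stays in the domain and in the span of the $a_i$. By (3.3), each move lowers $\Phi_{t+1}$ by at least $\tau_0/200$. By (3.4), the loop ends after $O(1)$ moves, at a point that we call $\zeta_{t+1}$.

*Conclusion.* Let $u$ be as in the statement. Then $\rho_t(u)\ge1$, and $\bar a_t/\rho_t(u)$ equals $a_t$ times a number in $(0,1]$. Together with (3.4), this yields

$$
\frac n{100}\le\Phi_n(u)\le\tfrac12\|u\|^2+10\log\det\Big(I+\sum_ta_ta_t^\top\Big).\qquad\square
$$

Algorithm 1 keeps a best point $x$, a metric $Q$, and a guess $w$ of the remaining error. An excessive guess can produce an invalid cut. Each cut therefore has a private coordinate, which limits the cost of such a mistake to a constant.

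> **Algorithm 1.** RUN$(k,R,\varepsilon)$
>
> Require $F(0)<\infty$ and a step oracle with tolerance $\delta=\varepsilon/(4k)$.
>
> Set $c=1/200$, $n=2\cdot10^8k$, $q=8\varepsilon k^2/R^2$ and $r=cR/\sqrt k$. Initialize $x=0$, $w=\varepsilon$, $Q=qI$ and $t=0$. Start the rule of Lemma 1 in $\mathbb R^d\times\mathbb R^n$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.
>
> While $t<n$, let $z$ be $r$ times the $\mathbb R^d$-component of $\zeta_t$, and let $\theta=\min\{1,w/(k\varepsilon)\}$. Call the oracle with $v=(1-\theta)x+\theta z$ and $Q$. Then perform the first applicable action:
>
> 1. **Update.** If the oracle returns $b$, set $Q\leftarrow Q+bb^\top$. Abort if $\log\det(Q/q)>2k$.
> 2. **Descent.** If $F(v^+)\le F(x)-\theta w/4$, set $x\leftarrow v^+$ and $w\leftarrow2w$. Abort if $w>16^k\varepsilon$.
> 3. **Cut.** Set $t\leftarrow t+1$, $m_t=m$ and $V=m(z)-F(x)+w$. Give $a_t=(rg,\,-cwe_t)/V$ to the centering rule. Set $w\leftarrow\max\{\varepsilon,w/2\}$.
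>
> Return $x$ and $m_1,\dots,m_n$.

**Lemma 2.** *Algorithm 1 has the following properties.*

(a) *It makes $O(k)$ oracle calls.*

(b) *It does not abort if $k\ge\nu(R^2H/\varepsilon)$ and $F(0)-\inf F<16^k\varepsilon/4$.*

(c) *If it does not abort, then $\max_tm_t(u)>F(x)-\varepsilon$ whenever $\|u\|\le R$.*

*Proof.* We first check that the cuts are well defined. Since $\theta w\ge\varepsilon/k=4\delta$ and $m(x)\le F(x)$, every cut satisfies

$$
F(x)-\frac{\theta w}4<F(v^+)\le F(x)+\theta\big(m(z)-F(x)\big)-\tfrac12\|g\|^2_{Q^{-1}}+\frac{\theta w}4.
$$

Thus $V\ge w/2+\|g\|_{Q^{-1}}^2/(2\theta)$. Using $w/\theta\ge k\varepsilon$ and the inequality of arithmetic and geometric means,

$$
V\ge w/2>0,\qquad V^2\ge k\varepsilon\|g\|_{Q^{-1}}^2. \tag{3.5}
$$

(a) Each update at least doubles $\det Q$, so there are at most $3k+1$ updates. There are at most $n$ cuts. A descent doubles $w$ and a cut at most halves it, so there are at most $n+4k+1$ descents.

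(b) Let $C$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,8\lambda_i(H)/q\}$. By (1.4), $\log\det C\le k$. Every update satisfies $bb^\top/q\preceq C/4$. After $p$ updates, (2.2) gives

$$
p\log2\le\log\det(Q/q)\le k+p/4.
$$

Hence $p/4\le\frac12\log\det(Q/q)$, and so $\log\det(Q/q)\le2k$. The other abort would require a descent at $w=16^k\varepsilon$, where $\theta=1$. This would lower $F$ by at least $16^k\varepsilon/4$, which is impossible.

(c) Let $\ell$ be the final value of $F(x)$ minus $\varepsilon$. Suppose that $\|u\|\le R$ and $m_t(u)\le\ell$ for all $t$. Call a cut *optimistic* if $w>F(x)-\ell$ when it is made.

We count the optimistic cuts. Since $F(x)-\ell\ge\varepsilon$ throughout the run, they occur at values $w=2^j\varepsilon$ with $1\le j\le4k$. Between two such cuts at the same $w$, there is a descent at $w/2$. That descent lowers $F(x)$ by at least $\frac w8\min\{1,\frac w{2k\varepsilon}\}$. From the first optimistic cut at $w$ onward, $0<F(x)-\ell<w$. There are therefore at most $9+16k2^{-j}$ optimistic cuts at $w$, and at most $52k$ in total.

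Set $\xi_t=1/c$ for optimistic cuts and $\xi_t=0$ for the others. The point $\hat u=(u/r,\xi)$ has $\|\hat u\|^2\le53k/c^2$. By the span property, the $e_t$-coordinate of $\zeta_{t-1}$ is zero. With $x,w,z,V$ taken at cut $t$,

$$
\langle a_t,\zeta_{t-1}-\hat u\rangle=\frac{m_t(z)-m_t(u)+cw\xi_t}V\ge\frac{V+(F(x)-\ell-w)+cw\xi_t}V\ge1.
$$

So Lemma 1 applies to $\hat u$.

Now take $C=\operatorname{diag}(Q_{\rm final}/q,I)$ in (2.2). The metric only increases, so (3.5) gives

$$
\|a_t\|^2_{C^{-1}}\le\frac{r^2q}{k\varepsilon}+4c^2=12c^2.
$$

As the run did not abort, $\log\det C\le2k$. Inequality (3.1) becomes

$$
n\le\frac{50\cdot53\,k}{c^2}+1000\,(2k+12c^2n)\le1.07\cdot10^8k+0.3n,
$$

which contradicts $n=2\cdot10^8k$. $\square$

**Lemma 3.** *For $F\in\mathcal F(H,R)$, two queries implement a step oracle with majorant $H$ and tolerance zero, without using $H$.*

*Proof.* Let $g=\nabla F(v)$, $\Delta=-Q^{-1}g$, $v^+=v+\Delta$ and $g'=\nabla F(v^+)-g$.

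If $\langle g',\Delta\rangle\le\frac12\|\Delta\|_Q^2$, return $v^+$ and the tangent plane of $F$ at $v$. This is a step, because convexity gives

$$
F(v^+)\le F(v)+\langle g+g',\Delta\rangle\le F(v)-\tfrac12\|g\|_{Q^{-1}}^2.
$$

Otherwise return $b=g'\sqrt{2/\langle g',\Delta\rangle}$. By Cauchy–Schwarz, $\|b\|_{Q^{-1}}^2\ge2\langle g',\Delta\rangle/\|\Delta\|_Q^2>1$. For every $\eta>0$, the function $F$ is 1-smooth in the norm of $H+\eta I$. Cocoercivity of its gradient gives $\|g'\|^2_{(H+\eta I)^{-1}}\le\langle g',\Delta\rangle$, that is, $bb^\top\preceq2(H+\eta I)$. Let $\eta\to0$. $\square$

To prove (i), execute Algorithm 1 with $k=1,2,4,\dots$ until a run does not abort. By Lemma 2(c) at a minimizer, that run returns an $\varepsilon$-solution. For $k\ge k_*$, the first term in (1.4) gives

$$
F(0)-\min F\le\tfrac12\lambda_1(H)R^2\le\tfrac12\varepsilon k^2e^k<16^k\varepsilon/4.
$$

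By Lemma 2(b), the last run has $k<2k_*$. By Lemma 2(a), the total number of queries is $O(k_*)$. $\square$

#### 3.1.2. Proof of statement (ii)

Let $k=k_*-1$ and $n=\lfloor k/23\rfloor$, and assume $n\ge1$. Consider a method that makes $n-1$ queries $x^1,\dots,x^{n-1}$ and returns $x^n$. We treat $x^n$ as one more query and work in an eigenbasis of $H$. Put

$$
n_i=\max\Big\{0,\Big\lfloor\log_{512}\frac{\lambda_i(H)R^2}{\varepsilon n^2}\Big\rfloor\Big\}.
$$

Since $23^2>512$, we have $n_i\log512\ge\log_+\big(\lambda_i(H)R^2/(\varepsilon k^2)\big)$. As $k$ violates the inequality in (1.4), $\sum_in_i>k/\log512\ge n$. Nothing below depends on the coordinates with $n_i=0$. We discard them, so that $H\succ0$.

*The adversary.* For $0\le j<n_i$, let

$$
r_j=\frac{3R}{4\sqrt n}\,4^{-j},\qquad h_{ij}=4\varepsilon\,16^{\,n_i-1-j}.
$$

Each coordinate $i$ has a counter $j$ and a center $c_i$, both initially zero. The coordinate is *open* while $j<n_i$, and it then has the envelope

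$$
U_i(x)=h_{ij}\big(1+2|x_i-c_i|/r_j\big).
$$

At query $t$, choose an open $i$ that maximizes $U_i(x^t)$, and a sign $e$ with $e(x_i^t-c_i)\ge0$. Define

$$
p_t(x)=h_{ij}\big(1+2e(x_i-c_i)/r_j\big).
$$

Then replace $c_i$ by $c_i-er_j$ and $j$ by $j+1$.

In terms of the old values, the new envelope is at most $h_{ij}\big(\frac1{16}+\frac12+\frac{|x_i-c_i|}{2r_j}\big)$. Envelopes therefore only decrease. Consequently

$$
p_t(x^t)\ge4\varepsilon,\qquad p_{t'}(x^t)\le p_t(x^t)\quad\text{for }t'>t. \tag{3.6}
$$

Let $c^*$ be the final vector of centers. It has at most $n$ nonzero entries, each of size at most $4r_0/3$, so $\|c^*\|\le R$. The moves of a center after a move of length $r_j$ total at most $r_j/3$. Hence $p_t(c^*)\le h_{ij}(1-4/3)<0$ for every $t$.

*Smoothing.* Define

$$
\varphi_t=\max\Big\{0,\ \max_{t'\le t}\Big(p_{t'}-\frac{t'\varepsilon}n\Big)\Big\},\qquad F_t(x)=\min_{x'}\Big\{\varphi_t(x')+\tfrac12\|x'-x\|_H^2\Big\}.
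$$

The adversary answers query $t$ using $F_t$. The Moreau envelope $F_n$ belongs to $\mathcal F(H,R)$, with minimum $0$ at $c^*$.

It remains to show that the answers are those of $F_n$. Every $p_t$ is $\omega$-Lipschitz for $\|\cdot\|_H$, where

$$
\frac{(2h_{i0}/r_0)^2}{\lambda_i(H)}\le\frac{1024}9\cdot\frac{256^{\,n_i-1}}{512^{\,n_i}}\cdot\frac\varepsilon n\le\frac{2\varepsilon}{9n}=:\omega^2.
$$

Since $4\omega^2<\varepsilon/n$, (3.6) shows that $\varphi_n=\varphi_t$ within $H$-distance $2\omega$ of $x^t$. The minimizer defining each envelope lies within $H$-distance $\omega$ of its argument. Thus $F_n=F_t$ near $x^t$, as required. Finally,

$$
F_n(x^n)\ge\varphi_n(x^n)-\omega^2/2\ge3\varepsilon-\varepsilon/9>\varepsilon.\qquad\square
$$

#### 3.1.3. Proof of statement (iii)

Use the same adversary with $n$ coordinates and $n_i=1$ for each. The $p_t$ then involve distinct coordinates, and their slopes have size $a=32\varepsilon\sqrt n/(3R)$.

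Let $\eta=\varepsilon/(2n\log(n+1))$. Take independent variables $\xi_t$ with density $\rho(v)$ proportional to $e^{-v/\eta}$ on $[0,\varepsilon/(2n)]$. Direct integration gives $\rho(v)\le(\mathbb P(\xi_t>v)+1/n)/\eta$ for all $v$. Set

$$
F(x)=\mathbb E\max\Big\{0,\ \max_{t\le n}\big(p_t(x)-t\varepsilon/n+\xi_t\big)\Big\}.
$$

By (3.6), the terms with index above $t$ never attain the maximum near $x^t$. The adversary can therefore answer query $t$ without knowing them. Also $F(x^n)\ge3\varepsilon$ and $F(c^*)=0=\min F$.

Term $t$ attains the maximum when $\xi_t$ exceeds a threshold $Y_t$ determined by $x$ and the other random variables. Let $\pi_t(x)$ be the probability of this event. In the coordinate of $p_t$, the first derivative of $F$ is $\pm a\pi_t$. The second derivative is $a^2\,\mathbb E\rho(Y_t)\le a^2(\pi_t+1/n)/\eta$ almost everywhere. Since $\rho$ is bounded, $\nabla F$ is Lipschitz. Since $\sum_t\pi_t\le1$,

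$$
\operatorname{tr}\nabla^2F\le2a^2/\eta\le500\,\varepsilon n^2\log(n+1)/R^2.\qquad\square
$$

### 3.2. Proof of the complexity of the regression solver (Theorem 2)

For $u=(\sigma,\alpha)$, let $\mathrm{Gap}(\beta,u)=f(\beta)+D(u)$, which bounds $f(\beta)-\min f$ from above. Let $G_0$ be its value at $\beta=0$ and $u=(\nabla l(0),0)$.

We assume that $l^*$ can be evaluated, and that $l^*$ plus a positive definite quadratic can be minimized over $\mathbb R^N$. This *loss subproblem* involves neither $X$ nor $A$. For least squares it is a linear system.

**Theorem 2 (Ridge regression plus one denoising).** *Let $\lambda>0$ and $0<\varepsilon<G_0$. Put $k_X=\nu(XX^\top/\lambda)$ and $S=\lceil\log_2(G_0/\varepsilon)\rceil$, and let $T$ be as in (1.2). A deterministic method, given no spectral information about $X$, returns $(\beta,u)$ with $\mathrm{Gap}(\beta,u)\le\varepsilon$. It uses*

(i) *$O(k_XS)$ products by $X$ or $X^\top$, and $O(k_XS)$ loss subproblems;*

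(ii) *$O\big((k_XS+T\log(2k_X))\log(2+k_X+T)\big)$ inner iterations. Each consists of $O(1)$ products by $A$ or $A^\top$, projections onto $\mathcal K$, soft-thresholdings and vector operations.*

**Remark 3.** By (2.1),

$$
k_X\le1+\min\Big\{\|X\|/\sqrt\lambda,\ \ N\log_+(\|X\|^2/\lambda),\ \ (\|X\|_F^2/\lambda)^{1/3}\Big\}.
$$

If $\lambda_j(XX^\top)\le Lj^{-a}$ with $a>0$, then $k_X=\tilde O\big(1+(L/\lambda)^{1/(2+a)}\big)$. The corresponding factor for sliding is $(L/\lambda)^{1/2}$.

**Remark 4.** If $\lambda=0$ and a minimizer has norm at most $R$, adding a ridge of weight $\varepsilon/R^2$ costs at most $\varepsilon/2$ in accuracy. Then $T=\|A\|\sqrt MR/\varepsilon$, which is the order of the leading term in the CONESTA bound. The number of products by $X$ is polylogarithmic in $1/\varepsilon$ for fixed $N$.

#### 3.2.1. A step oracle from Nesterov's smoothing

Define

$$
\Lambda(\beta,u)=l^*(\sigma)+\iota_{\mathcal K}(\alpha)-\langle\sigma,X\beta\rangle-\langle\alpha,A\beta\rangle-\Omega(\beta),
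$$

$$
\Gamma(\beta,p)=\Omega(\beta)+\Omega^*(p)-\langle p,\beta\rangle\ge0.
$$

The function $\Lambda$ is concave in $\beta$ and convex in $u$, and

$$
\inf_u\Lambda(\beta,u)=-f(\beta),\qquad D(u)=\Lambda(\beta,u)+\Gamma(\beta,-X^\top\sigma-A^\top\alpha). \tag{3.7}
$$

Let the oracle receive $v=(\sigma,\alpha)$ and $Q=\operatorname{diag}(Q_\sigma,\mu I)$. It computes $X^\top\sigma$ once and applies FISTA to

$$
\psi(\beta)=\Omega(\beta)+\langle X^\top\sigma,\beta\rangle+\max_{\alpha'\in\mathcal K}\Big\{\langle\alpha',A\beta\rangle-\frac\mu2\|\alpha'-\alpha\|^2\Big\}.
$$

The last term is Nesterov's smoothing of $s$, centered at $\alpha$. Its maximizer is $\alpha^+=\operatorname{proj}_{\mathcal K}(\alpha+A\beta/\mu)$. FISTA starts at $\beta^0=\nabla\Omega^*(-X^\top\sigma)$ and stops when

$$
\Gamma(\beta,p)\le\delta/2,\qquad p=-X^\top\sigma-A^\top\alpha^+. \tag{3.8}
$$

This is the gap test of [10], applied to $\psi$. The oracle then solves the loss subproblem

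$$
\sigma^+=\arg\min_{\sigma'}\Big\{l^*(\sigma')-\langle\sigma',X\beta\rangle+\tfrac12\|\sigma'-\sigma\|^2_{Q_\sigma}\Big\}.
$$

**Lemma 4.** *Let $H_X=XX^\top/\lambda$. With at most four products by $X$ or $X^\top$, this procedure yields a step oracle for $D$ with majorant $\operatorname{diag}(H_X,0)$ and tolerance $\delta$. Its minorants satisfy $m\le\Lambda(\beta,\cdot)$, and its updates preserve the form of $Q$. With $\chi=1+\|A\|^2/(\lambda\mu)$, the number of FISTA iterations is at most*

$$
1+\sqrt\chi\,\log_+\frac{4\chi M\|A\|^2}{\lambda\delta}. \tag{3.9}
$$

*Proof.* The point $v^+=(\sigma^+,\alpha^+)$ minimizes $\Lambda(\beta,\cdot)+\frac12\|\cdot-v\|_Q^2$. With $g=Q(v-v^+)$, it follows that

$$
m(u):=\Lambda(\beta,v^+)+\langle g,u-v^+\rangle\le\Lambda(\beta,u)\le D(u),\qquad m(v)=\Lambda(\beta,v^+)+\|g\|^2_{Q^{-1}}.
$$

The function $\Gamma(\beta,\cdot)$ is nonnegative with a $1/\lambda$-Lipschitz gradient. Hence $\Gamma(\beta,p')\le2\Gamma(\beta,p)+\|p'-p\|^2/\lambda$ for all $p'$. Put $\Delta=\sigma^+-\sigma$. By (3.7) and (3.8),

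$$
D(v^+)\le m(v)-\|g\|^2_{Q^{-1}}+\delta+\|\Delta\|_{H_X}^2.
$$

If $\|\Delta\|_{H_X}^2\le\frac12\|\Delta\|_{Q_\sigma}^2$, then $(m,v^+)$ is a step, since $\|\Delta\|_{Q_\sigma}\le\|g\|_{Q^{-1}}$. Otherwise return $b=(\sqrt2H_X\Delta/\|\Delta\|_{H_X},\,0)$. Cauchy–Schwarz gives both conditions for an update.

We now count the iterations. The smoothed penalty is $\|A\|\sqrt{2M}$-Lipschitz, and $\beta^0$ minimizes the remaining, $\lambda$-strongly convex, part of $\psi$. Hence $\psi(\beta^0)-\min\psi\le M\|A\|^2/\lambda$.

At any iterate $\beta$, the gradient of $\psi-\Omega$ is $-p$. For $\beta'=\nabla\Omega^*(p)$ and $t\in[0,1]$, strong convexity of $\Omega$ and smoothness of $\psi-\Omega$ give

$$
\psi(\beta+t(\beta'-\beta))\le\psi(\beta)-t\,\Gamma(\beta,p)+\frac{\lambda t}2(\chi t-1)\|\beta'-\beta\|^2.
$$

The choice $t=1/\chi$ shows that $\Gamma(\beta,p)\le\chi(\psi(\beta)-\min\psi)$. Combining this with (2.3) gives (3.9). $\square$

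#### 3.2.2. One continuation stage

Suppose that $\mathrm{Gap}(\beta_0,u_0)\le G$, where $u_0=(\sigma_0,\alpha_0)$. We construct a pair with gap at most $G/2$.

Use the coordinates $u=u_0+(2\sqrt G\,u_1,\sqrt{8M}\,u_2)$. In them, the ball $\mathcal B$ of radius $\sqrt2$ contains $\{\|\sigma-\sigma_0\|\le2\sqrt G\}\times\mathcal K$. Apply RUN$(k,\sqrt2,G/3)$ to $D$ with the oracle of Lemma 4. In the original coordinates,

$$
\mu=\frac{Gk^2}{6M},\qquad\delta=\frac G{12k}. \tag{3.10}
$$

The smoothing parameter is thus of order $k^2$ times the usual value $G/M$.

The matrix $R^2H/\varepsilon$ of Lemma 2 is here $\operatorname{diag}(24H_X,0)$, for which $\nu\le5k_X$. Moreover $D(u_0)-\inf D\le G<16^k(G/3)/4$. So the run does not abort when $k\ge5k_X$. If it aborts, double $k$ and repeat the stage.

Let a completed run return $x$ and the minorants $m_t$, generated by the primal points $\beta_t$. By Lemma 2(c) and the minimax theorem,

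$$
\max_{\pi}\ \min_{u\in\mathcal B}\ \sum_t\pi_tm_t(u)>D(x)-G/3, \tag{3.11}
$$

where $\pi$ ranges over probability vectors. This is a second-order cone program in $O(k)$ variables. Solve it to accuracy $G/6$ and set $\bar\beta=\sum_t\pi_t\beta_t$. Concavity in $\beta$ gives $\Lambda(\bar\beta,u)\ge D(x)-G/2$ on $\mathcal B$.

The function $\phi(\sigma)=\min_{\alpha\in\mathcal K}\Lambda(\bar\beta,(\sigma,\alpha))$ is 1-strongly convex, because $l^*$ is. Let $\hat\sigma$ minimize it over $\|\sigma-\sigma_0\|\le2\sqrt G$. Then

$$
\phi(\hat\sigma)\ge D(x)-G/2,\qquad\phi(\sigma_0)\le D(u_0)\le D(x)+G.
$$

Strong convexity yields $\|\hat\sigma-\sigma_0\|^2\le3G<4G$. Thus $\hat\sigma$ is interior to the ball, and it minimizes $\phi$ globally. By (3.7), $-f(\bar\beta)=\phi(\hat\sigma)$, and therefore $\mathrm{Gap}(\bar\beta,x)\le G/2$.

#### 3.2.3. Proof of statements (i) and (ii)

Start with $G=G_0$ and $k=1$. Perform stages, halving $G$ after each one, until $G\le\varepsilon$. Never decrease $k$.

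There are $S$ completed runs, and $k<10k_X$ throughout. There are $O(\log(2k_X))$ aborted runs, whose values of $k$ sum to $O(k_X)$. Lemmas 2(a) and 4 now give (i).

Put $T_G=\|A\|\sqrt{M/(\lambda G)}$. By (3.10), $\chi=1+6T_G^2/k^2$, and the argument of the logarithm in (3.9) is $48k\chi T_G^2$. A run therefore makes

$$
O\big((k+T_G)\log(2+k+T_G)\big)
$$

inner iterations. Always $T_G\le T$, and the values $T_G$ of the completed runs form a geometric sequence with sum $O(T)$. Adding the aborted runs proves (ii). $\square$

## 4. Technical details and limitations

**Arithmetic cost.** The centers of Lemma 1 lie in a subspace of dimension $O(k)$, for which one maintains an orthonormal basis. The metric $Q$ is a multiple of the identity plus a matrix of rank $O(k)$. Algorithm 1 thus needs $O(kd+k^3)$ operations per oracle call.

For TV, the matrix $A$ has $O(P)$ nonzero entries, and $d=O(P)$ when $N\le P$. Since $k_X=\tilde O(N)$, Theorem 2 gives

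$$
\tilde O\big(k_XNP+TP+k_X^4\big)
$$

operations. This count excludes the loss subproblems and the $S$ programs (3.11), whose sizes are $N$ and $O(k_X)$. Up to logarithms, the first two terms are the standard bounds for ridge regression by CG and for one denoising problem.

**Limitations.** The constants are universal but very large, and we have not tried to reduce them. The results are complexity bounds in exact arithmetic, and we make no claim about practical running times. The lower bounds concern deterministic methods. Theorem 2 certifies the objective value, and it does not assert that the returned average has the support of the exact minimizer.

## References

[1] Abernethy, J., Lee, C. and Tewari, A. (2015). Fighting bandits with a new kind of smoothness. In *NIPS*.

[2] Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* **48** 499–523.

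[3] Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

[4] Beck, A. and Teboulle, M. (2009). Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Transactions on Image Processing* **18** 2419–2434.

[5] Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2005). A second-order perceptron algorithm. *SIAM Journal on Computing* **34** 640–668.

[6] Fomin, I. and Gasnikov, A. V. (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

[7] Freund, Y. and Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning* **37** 277–296.

[8] Gladin, E., Alkousa, M. and Gasnikov, A. (2021). On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584.

[9] Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* **31** 1–14.

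[10] Hadj-Selem, F., Löfstedt, T., Dohmatob, E., Frouin, V., Dubois, M., Guillemot, V. and Duchesnay, E. (2018). Continuation of Nesterov's smoothing for regression with structured sparsity in high-dimensional neuroimaging, with supplementary material. *IEEE Transactions on Medical Imaging* **37**. arXiv:1605.09658.

[11] Jézéquel, R., Ostrovskii, D. M. and Gaillard, P. (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

[12] Jiang, R. and Mokhtari, A. (2023). Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. In *NeurIPS*.

[13] Karimi, S. and Vavasis, S. A. (2024). Nonlinear conjugate gradient for smooth convex functions. *Mathematical Programming Computation* **16**.

[14] Karmarkar, I., O'Carroll, L. and Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. In *FOCS*.

[15] Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming* **149** 1–45.

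[16] Lan, G. and Ouyang, Y. (2022). Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications* **82** 361–394.

[17] Liu, Y., Zhao, H., Xu, Y., Yue, P. and Fang, C. (2023). Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

[18] Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[19] Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady* **27** 372–376.

[20] Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

[21] Optimal oracle complexity across all dimensions with quadratic work per iteration (2026). arXiv:2612.37288.

[22] Rockafellar, R. T. (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* **1** 97–116.

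[23] Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* **73** 291–341.
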